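# Quasipolynomial lower bounds for finding low-degree subgraphs by local improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein, Krishnan, Raghavachari and Ravi gave local-improvement algorithms for three minimum-degree network design problems, and bounded their running times by $n^{O(\log_{1+\epsilon} n)}$. We show that, for every fixed $\epsilon>0$ and a worst-case initial solution, all three bounds are tight up to the constant in the exponent. For their two undirected algorithms we exhibit one long sequence of improvements. For their algorithm for directed spanning trees we prove much more: from a suitable initial tree, *every* rule for choosing improvements takes $n^{(1/2-o(1))\log_{1+\epsilon} n}$ steps.

Our analysis shows that the directed algorithm, under any rule, can be made to simulate any computation that uses $n^{O(\log n)}$ time and polynomial space. Under the Exponential Time Hypothesis, no method can therefore produce an output of this algorithm, for a given initial tree, in time $n^{o(\log n)}$.

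## 1 Introduction

Local improvement is the simplest way to design a network of low degree. One starts with any feasible network and repeatedly takes an edge away from a vertex of high degree, repairing the network with edges at vertices of lower degree. Klein, Krishnan, Raghavachari and Ravi [7] applied this method to forests specified by proper functions, to two-edge-connected spanning subgraphs, and to spanning trees (branchings) of directed graphs. In each case they obtained degree $(1+\epsilon)\Delta^*+O(\log_{1+\epsilon}n)$, where $\Delta^*$ is the optimum.

Their algorithms improve only vertices whose degrees lie in a logarithmic *window* below the maximum. Even so, the running-time bounds in [7] are quasipolynomial, and obtaining polynomial time is the main problem left open there. Experiments with the directed algorithm showed much smaller running times [8]. Other algorithms have since met the same guarantees in polynomial time. It remained possible that the original algorithms are polynomial too, at least with a good *pivot rule*, that is, a good choice among the available improvements.

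We prove the following results. Throughout, $\epsilon>0$ is a fixed rational, and the initial solution is part of the instance.

- The directed algorithm can require $n^{(1/2-o(1))\log_{1+\epsilon}n}$ steps under every pivot rule. The exponent is within a factor $2+o(1)$ of the upper bound. With no window, every rule can require $2^{\Omega(\sqrt n)}$ steps, and this order of exponent is also tight.

- For any polynomial-time pivot rule, deciding whether the directed algorithm lowers the degree of a given branching is complete for simultaneous $n^{O(\log n)}$ time and polynomial space. With no window, the problem is PSPACE-complete.

- Stopping early can be costly. For every fixed $\delta>0$ there are instances on which every run of the directed algorithm ends with an optimal branching, yet has degree at least $(2-\delta)\Delta^*$ for its first $n^{\Omega(\log n)}$ steps.

- Each of the two undirected algorithms can take $n^{\Omega(\log_{1+\epsilon}n)}$ steps under an unfavorable pivot rule.

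Section 2 reviews earlier work. Section 3 contains our main construction, and Section 4 derives the first three results from it. The undirected algorithms are treated in Section 5.

## 2 Previous Work

**Local improvement.** For undirected spanning trees, Fürer and Raghavachari [3] showed that local improvement in a logarithmic window takes polynomial time. They also found trees of degree $\Delta^*+1$. Their step raises at most two degrees, whereas a step in [7, 8] may raise the degrees along a whole path.

Duan and Zhang [2] identified this as the source of the quasipolynomial bound for branchings. They use only improvements with small side effects, together with augmenting paths and a different stopping condition. In this way they obtain degree $(1+\epsilon)\Delta^*+O(\log n/\log\log n)$ in polynomial time. Our results show that a change of pivot rule alone could not have given polynomial time. We know of no earlier superpolynomial lower bound for any of the three algorithms of [7].

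**Linear programming.** Bansal, Khandekar and Nagarajan [1] find branchings of degree $\Delta^*+2$ in polynomial time. Lau and Singh [9] obtain constant additive error for Steiner forests and for two-edge-connected subgraphs. Thus our lower bounds concern the local-improvement algorithms, and not the approximability of the problems.

**The complexity of local search.** The problem of computing the outcome of local search from a given start was introduced by Johnson, Papadimitriou and Yannakakis [6]. Tight PLS-reductions [10] give PSPACE-completeness, and exponential lower bounds for all pivot rules, for many weighted problems. The closest such work concerns bottleneck congestion games [4] and lexicographic objectives [11], where finding local optima is PLS-complete.

We take from this literature the idea of simulating a computation by improving moves. In our setting, however, there are no weights or delay functions to choose, and only $O(\log n)$ different degrees are available. We synchronize the simulation by requests and acknowledgments, as is done in asynchronous circuits [12].

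## 3 Simulating a Computation with Branchings

### 3.1 Definitions and notation

A *branching* $T$ of a directed graph $G$ with root $r$ is a spanning tree directed toward $r$. We write $\deg(v)$ for the number of children of $v$, and $C_v$ for the set of descendants of $v$, including $v$. The degree of $T$ is its largest vertex degree.

Let $v$ have parent $p$, and let $\Delta=\deg(p)$. An *improving path* for $v$ is a simple path of $G$ with the following properties.

- It starts at $v$ and does not use the arc $(v,p)$.
- Its last vertex, and no other, lies outside $C_v$.
- Each of its arcs that is not in $T$ enters a vertex of degree at most $\Delta-2$.

A *step* at $v$ gives every vertex of the path, except the last, its successor on the path as its parent. The result is again a branching. We call $\Delta$ the *level* of the step.

A *run with window $W$* is a maximal sequence of steps, each of level greater than $k-W$, where $k$ is the degree of the current branching. We allow $W=\infty$. Every execution of the directed algorithm of [7] is a run with window
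$$W_\epsilon=\lceil\log_{1+\epsilon}n\rceil .$$
That algorithm finds its paths by breadth-first search, while our lower bounds allow any improving path. (We follow the text and analysis of [7, Section 5], which forbid new arcs into vertices of degree $\Delta-1$ or more.)

**Lemma 3.1** *A run with finite window $W$ has at most $(n+1)^{W+1}$ steps. Every run has $2^{O(\sqrt n)}$ steps.*

**Proof:** Let $n_d$ be the number of vertices of degree $d$. A step of level $\Delta$ lowers a degree equal to $\Delta$ and raises no degree beyond $\Delta-1$. So the vector $(n_k,n_{k-1},\dots)$ decreases lexicographically, at an index at least $\Delta$. For each $k$, its first $W$ entries take at most $(n+1)^W$ values, which gives the first bound. The multiset of degrees is a partition of $n-1$ and never repeats, which gives the second. □

Call a map $F:\{0,1\}^m\to\{0,1\}^m$ *local* if each output bit is given as a function of a bounded number of input bits. The hidden constants below depend on this bound. We prove the following theorem in the rest of this section.

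**Theorem 3.2** *Let $F$ be a local map, let $\xi^0\in\{0,1\}^m$, and put $\xi^{j+1}=F(\xi^j)$. Let $L\ge2$, let $N\ge2$ be even, and set*
$$K=2L+7,\qquad \tau=1+N+\dots+N^{L-1}.$$
*In time polynomial in $m$, $L$ and $N$, one can construct a directed graph with $O(L(m+LN))$ vertices and a branching $T_0$ of degree $K$, such that every run from $T_0$ with window $W\ge K-3$ behaves as follows.*

1. *If the first bit of $\xi^j$ is $0$ for all $j<\tau$, the run has at least $\tau$ steps and ends with degree $K-1$.*
2. *Otherwise, the run ends with degree $K$.*

### 3.2 Overview

The graph is a hierarchy of *units*. Each unit has a core vertex that can reach the root along either of two long paths. The path in use is frozen. On the other path, vertices leave their parents one after another, and in doing so execute a program. When the core changes paths, a single step restores the whole of the path that it moves to, so that program can be run again.

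The program of a unit makes the unit below it change paths $N$ times, and waits each time until the lower program has finished. Consecutive units work at degrees that differ by only two. A window of width $W$ therefore accommodates about $W/2$ nested loops. The main work is to show that no pivot rule can skip part of a program or stall it.

### 3.3 The construction

Some vertices are *slots*. A slot of *load* $d$ has $d$ private leaves, each with a single arc, which goes to the slot. Its degree is therefore always at least $d$.

#### 3.3.1 Units

There are $2m$ units of rank $0$, and one unit of each rank $1,\dots,L$. Put $R_i=2i+7$, so that $R_L=K$.

A unit of rank $i<L$ has a *core* $c$, a directed path called its *drain* that ends at $c$, and two further directed paths called *tracks* $0$ and $1$. Track $b$ begins with a *command slot* $a_b$ of load $R_i-2$. Its last vertex has an arc to a vertex in the drain of the unit of rank $i+1$. The arcs leaving the core are $(c,a_0)$ and $(c,a_1)$.

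In a branching, the track containing the parent of $c$ is *locked* and the other is *running*. The *state* of the unit is the index of its running track.

The unit of rank $L$ has the root $r$ as its core. It has a drain and a single track, without a command slot, whose last vertex has an arc to $r$. This track is always running.

Whenever we direct an arc into a drain, we use a fresh drain vertex other than the first and the last. Such a vertex has degree one or two in every branching.

#### 3.3.2 Gates

Apart from its command slot, a track is a concatenation of *gates*. A gate has a *level* $\lambda\ge5$ and is a path
$$u\to h\to[\,q\to z'\to\,]\;t\to s\to g\to w\to z .$$
The bracketed part is present only if the gate has a *canceller*, which is an earlier gate on the track. A gate may also have a *predecessor*, which is then the gate immediately before it and has level at least $\lambda-1$. Every gate has one or more vertices as its *targets*.

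The vertices $h$ and $g$ are slots of load $\lambda-2$, with one exception given below. The vertices $z$ and $z'$ are slots of load $\lambda-1$. We call $g$ the *signal* of the gate and $t$ its *probe*.

The vertices $u,q,t,s,w$ are *tokens*. Besides its arc along the track, each token has the following *side arcs*.

| Token | Heads of its side arcs |
|---|---|
| $u$ | the vertex $w$ of the predecessor, or a vertex of the unit's drain if there is none |
| $q$ | the signal of the canceller |
| $t$ | the targets |
| $s$ | $h$ |
| $w$ | $s$ |

A token is *home* if its parent is the next vertex of the track, and *away* otherwise.

In a unit of rank $i$ we use four kinds of gate.

- A *relay* has a vertex of the unit's drain as its target. An *export* is a relay of level $R_i-1$ whose signal, by exception, has load $\lambda-3$.
- A *test* has level $R_i-4$. Its targets are signals of exports in units of rank $i-1$.
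- A *copy* has level $R_i-2$. Its target is the signal of an earlier relay of the same level on the same track.
- A *driver* has level $R_i-1$. Its target is a command slot in a unit of rank $i-1$. Only a driver may have a canceller, which is a relay of level $R_i-1$ and not an export.

Each signal is the head of at most one side arc. The levels have been chosen so that a signal entered by a side arc from a gate of level $\lambda$ has load exactly $\lambda-2$. Vertices other than slots have at most two incoming arcs.

#### 3.3.3 Programs

A *chain* is a sequence of consecutive gates in which the first has no predecessor and each of the others has one. When listing a chain, we omit the relays that must be inserted so that the level rises by at most one at a time. Each track of a unit of rank less than $L$ has a *main chain* that ends with exports, as many as the tests of the next rank require. To *test that a unit is in state $b$*, we use as a target the signal of a fresh export on its track $b$.

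**Registers.** The units of rank $0$ are the registers $X^\sigma_j$, for $\sigma\in\{0,1\}$ and $1\le j\le m$. Their tracks contain no gates other than exports. We regard the states of $X^\sigma_1,\dots,X^\sigma_m$ as a vector $X^\sigma\in\{0,1\}^m$.

**The processor.** This is the unit of rank $1$. A formula in conjunctive normal form over the registers is represented by a chain with one test per clause, which has one target for each literal of the clause. Track $\sigma$ contains the following chains.

- For each $j$ and $b$, a chain for a bounded-size formula expressing $F(X^\sigma)_j=b$. It is continued by a driver, without a canceller, whose target is the slot $a_b$ of $X_j^{1-\sigma}$.
- The main chain, which represents a formula $\Psi_\sigma$ and continues with the exports. The formula has the clause $X^\sigma_1=0$. For each $j$, and each assignment $\alpha$ to the inputs of the $j$th output bit, it also has the clause "$X^\sigma$ disagrees with $\alpha$, or $X^{1-\sigma}_j$ equals the value of that output bit on $\alpha$."

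**Loops.** These are the units of rank $i\ge2$. Let $V$ be the unit of rank $i-1$. On each track the main chain is
$$A_0,B_0,B'_0,\;A_1,B_1,B'_1,\;\dots,\;A_N,B_N,B'_N,$$
followed by the exports. Here $A_j$ tests that $V$ is in state $j\bmod2$, and $B_j$ and $B'_j$ are relays of levels $R_i-2$ and $R_i-1$. In rank $L$, the exports are replaced by one relay $Z$ of level $K$.

After the main chain come $N$ chains $E_j,D_j$, for $j=1,\dots,N$. The gate $E_j$ is a copy whose target is the signal of $B_{j-1}$. The gate $D_j$ is a driver with canceller $B'_j$, whose target is the slot $a_{j\bmod 2}$ of $V$.

Apart from $Z$, every gate of rank $i$ has level at most $R_i-1$. There are $O(m+LN)$ gates and command slots, each accounting for $O(L)$ vertices. The graph can be padded to any larger size by lengthening a drain.

In $T_0$ all tokens are home, $X^0=\xi^0$, and all other units of rank less than $L$ are in state $0$.

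### 3.4 Analysis of an improvement step

The *interior* $I(U)$ of a unit $U$ consists of its drain, including its core, and all units of lower rank. Arcs leave $I(U)$ only at the core. Every side arc from a track of $U$ goes backward on that track or into $I(U)$.

**Proposition 3.3** *The following hold in every branching.*

1. *All tokens on a locked track are home.*
2. *Let $v$ be a token on the running track of $U$. Then $C_v$ is disjoint from $I(U)$. An earlier vertex of this track lies in $C_v$ if and only if all tokens from that vertex up to, but excluding, $v$ are home.*

**Proof:** Follow the tree path from the core along the locked track. Its first side arc would lead to a vertex already visited, or into the interior and so back to the core. This proves part 1.

A tree path from $I(U)$ stays in $I(U)$ until it reaches the core. After that it uses only locked tracks and drains, so it avoids $v$. Finally, a path that starts at or before a token of the track and avoids $I(U)$ can get past that token only by its track arc. □

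Call a gate *armed* if $u$ is away, *cancelled* if $q$ is present and away, and *fired* if $w$ is away. A branching is *regular* if it satisfies three conditions.

- **(R1)** In an unfired gate, $s$ and $t$ are home. In a fired gate, $s$ and $u$ are away, and $t$ is away unless the gate is cancelled.
- **(R2)** If the branching contains a side arc from one gate into another gate of the same track, then the latter is fired.
- **(R3)** A command slot of rank $i$ has degree at most $R_i$.

Clearly $T_0$ is regular. In a regular branching, every gate of level $\lambda$ satisfies
$$\deg(h)\le\lambda-1,\qquad \deg(g)\le\lambda-1,\qquad \deg(z),\deg(z')\in\{\lambda-1,\lambda\}.\tag{1}$$

We now list the intended *moves*. The first five apply to a gate of level $\lambda$ on a running track.

- **Arm.** If $u$ is home, and the gate has no predecessor or its predecessor is fired, then $u$ takes its side arc.
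- **Cancel.** If $q$ is home and the canceller is fired, then $q$ takes its side arc.
- **Fire.** Suppose the gate is armed and unfired. If it is cancelled, then $s$ and $w$ take their side arcs. If it is not cancelled and some target has degree at most $\lambda-2$, then $s$ and $w$ take their side arcs and $t$ moves to such a target.
- **Withdraw.** If the gate is cancelled and $t$ is away, then $t$ returns home.
- **Hop.** The probe of a fired test moves to another of its targets.
- **Flip.** Suppose that in a unit of rank $i<L$, the command slot of the locked track has degree $R_i$ and the other has degree $R_i-2$. Then the core changes its parent, and all tokens on the newly locked track return home.

Each move preserves regularity. For (R2), a signal entered from a gate of level $\lambda$ has degree at most $\lambda-2$ only when its own gate is fired. For (R3), a driver enters a command slot of rank $i$ only when that slot has degree at most $R_i-1$.

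**Lemma 3.4** *In a regular branching, every step performs one move, or two consecutive moves neither of which is a flip. Conversely, if a move other than a hop is enabled, there is a step of level at least $4$.*

**Proof:** Consider a step of level $\Delta$ at a vertex $v$ in a unit $U$ of rank $i$. Only cores and tokens have more than one outgoing arc.

*Suppose $v$ is the core.* The path first enters the command slot of the running track. Both command slots have degrees between $R_i-2$ and $R_i$, so the condition for a flip holds. The path cannot take a backward side arc, since it is simple. It cannot enter $I(U)$ again, since $I(U)\subseteq C_v$ and arcs leave this set only at $v$. So it follows the track. Afterwards this track is locked, and all its tokens are home by Proposition 3.3. The step is a flip.

*Suppose $v$ is a token on the locked track.* By (1), $\Delta\le R_i-1$. The set consisting of $I(U)$ and the track up to $v$ lies in $C_v$. Besides the tree arc of $v$, only one arc leaves this set. It is the nontree arc from the core to the other command slot, whose degree is at least $R_i-2>\Delta-2$. So there is no step.

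*Suppose $v$ is a token on the running track,* in a gate of level $\lambda$. We use Proposition 3.3 to determine where the path ends.

(a) *$v=w$ is home.* Then $\Delta=\lambda$. The path goes to $s\in C_v$. The route through $g$ returns to $w$, so the path continues to $h$. This requires $\deg(h)\le\lambda-2$, so the gate is armed.

If the gate is cancelled, then $h\notin C_v$ and the gate fires. Otherwise the path follows the track from $h$. As it cannot revisit $s$, it leaves by a side arc of $q$ or of $t$, into a vertex of degree at most $\lambda-2$. That vertex lies in $I(U)$ or is the signal of an earlier fired gate. In both cases it is outside $C_v$. Leaving at $q$ cancels the gate and fires it. Leaving at $t$ fires it.

(b) *$v=u$ is home.* Then $\Delta=\lambda-1$. If there is no predecessor, or the predecessor is fired, the path ends after one arc and arms the gate. Otherwise the path enters the vertex $w$ of the predecessor, from which the track leads only back to $v$. So it continues as in (a), within the predecessor. Since $\Delta$ is at most the level of the predecessor, the degree conditions of (a) hold. The step fires the predecessor and then arms the gate.

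(c) *$v=q$ is home.* Then $\Delta=\lambda$. The side arc can be used only if the canceller is fired, and its head is then outside $C_v$. The step cancels the gate.

(d) *$v=s$ or $v=t$ is home.* For $s$, we have $\Delta\le\lambda-1$ and $\deg(h)\ge\lambda-2$. For $t$, we have $\Delta\le2$, and all targets have positive degree. There is no step.

(e) *$v\neq t$ is away.* The path must begin with the track arc of $v$. For $u$ and $w$ this arc is forbidden, because $\Delta\le2$. For $q$ it is forbidden because $\Delta\le\lambda-1\le\deg(z')$. For $s$, the path goes through $g,w\in C_v$ and must then enter $z$. This is forbidden because $\Delta\le\lambda-1\le\deg(z)$. There is no step.

(f) *$v=t$ is away.* The gate is fired, and $\Delta\le\lambda$ by (1) and (R3). A path that begins with another side arc ends at once in $I(U)$ and is a hop. Otherwise the path goes to $s$, whose parent is $h$. If the gate is cancelled, then $s\notin C_v$ and the probe withdraws.

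If the gate is not cancelled, all its vertices from $h$ to $w$ lie in $C_v$. The path can leave these vertices only by $(w,z)$ or by the side arc of $q$. The first is forbidden because $\deg(z)\ge\lambda-1$. The second exists only in a driver. There $\Delta\le\lambda-1$ by (R3), while the head of the arc has load $\lambda-2$, so it is forbidden too.

For the converse, the paths described in (a), (b), (c) and (f) realize any enabled firing, arming, cancellation or withdrawal. Their levels are at least $4$, so arcs into vertices other than slots are permitted. If a flip is enabled, follow the running track from the core until it leaves the subtree of the core. By (1), each nontree arc within a gate enters a vertex of degree at most $\lambda-1\le R_i-2$. So this path is improving. □

### 3.5 Analysis of a run

Fix a run from $T_0$ in which the window permits all steps of level at least $4$. This holds when $W\ge K-3$. The run is finite by Lemma 3.1. By Lemma 3.4 it is a sequence of moves, and at its end no move other than a hop is enabled.

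The flips of a unit divide the run into *phases* of that unit. Each phase begins with all tokens of the unit home. Within a phase, fired gates stay fired, and the probe of a fired gate never moves from home to a target.

A probe whose parent is the command slot $a_b$ is a *request for state $b$*. A unit can flip exactly when there is a request for the other state and none for its current state. An armed, unfired driver can always fire if there is no request on its target.

A unit is *finished* if all gates before the exports in its running main chain are fired. In rank $L$ we take the gates before $Z$. A register is always finished. An armed test can fire exactly when one of the exports that it targets is fired. An export is fired only if its track is running and its unit is finished. Conversely, at the end of the run, all exports on the running track of a finished unit are fired.

**Lemma 3.5** *Consider a phase of the processor in state $\sigma$ that begins with $X^\sigma=\xi$.*

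1. *Whenever the processor is finished during this phase, $\xi_1=0$ and $X^{1-\sigma}=F(\xi)$.*
2. *If the run ends in this phase and $\xi_1=0$, then the processor is finished at the end.*

**Proof:** The drivers for $X^\sigma$ lie on the locked track, so $X^\sigma=\xi$ throughout the phase. The driver for the pair $(j,b)$ can therefore be armed only if $F(\xi)_j=b$. Hence, once $X^{1-\sigma}_j$ equals $F(\xi)_j$, it keeps this value for the rest of the phase. If the processor is finished, every clause of $\Psi_\sigma$ was true at some moment of the phase. The unit clause and the clauses whose assignments agree with $\xi$ give part 1.

Suppose the run ends in this phase. At the end, for each $j$, the chain for $(j,F(\xi)_j)$ is fired, including its driver. This driver makes the only request to $X^{1-\sigma}_j$. As no flip is enabled, $X^{1-\sigma}=F(\xi)$. If also $\xi_1=0$, then $\Psi_\sigma$ is true, and so the main chain is fired. □

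**Lemma 3.6** *Let $U$ be a loop and let $V$ be the unit of the next lower rank. Consider a phase of $U$ that begins with $V$ in state $0$.*

1. *During the phase, $V$ flips at most $N$ times, and only when it is finished.*
2. *Whenever $U$ is finished, $V$ has flipped exactly $N$ times in the phase and is finished.*
3. *If the run ends in this phase with $V$ finished, then $U$ is finished at the end.*

**Proof:** Let $f$ be the number of flips of $V$ so far in the phase, so that $V$ is in state $f\bmod2$. We show by induction on the moves that $f\le N$ and that the following hold.

(i) $A_j$ is fired for $j<f$ and unfired for $j>f$. If $A_f$ is fired, then $V$ is finished.

(ii) $D_j$ is fired for $1\le j\le f$, and its probe is home for $1\le j<f$.

Both statements hold at the start of the phase. Between flips, $A_f$ can fire only when $V$ is finished, and $V$ then stays finished. The gate $A_{f+1}$ tests the wrong state, so neither it nor any later gate of the chain can fire. Thus both statements persist.

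A driver $D_j$ fires only after $E_j$, and hence only after $A_{j-1}$. By (i) and (ii), the only possible requests are that of $D_f$, for the current state, and that of $D_{f+1}$, for the other state.

Now suppose $V$ flips. Then $D_{f+1}$ exists and is fired. So $f<N$, the gate $A_f$ is fired, and $V$ is finished just before the flip. If $f\ge1$, the probe of $D_f$ must be home. Hence (i) and (ii) hold for $f+1$. This proves part 1, and part 2 follows from (i).

For part 3, at the end of the run $A_f$, $B_f$ and $B'_f$ are all fired. Suppose $f<N$. If $f\ge1$, then $D_f$ is cancelled and its probe is home. The gates $E_{f+1}$ and $D_{f+1}$ are fired. Since $B'_{f+1}$ is unfired, $D_{f+1}$ is not cancelled, and so its probe is a request. A flip of $V$ is therefore enabled, a contradiction. Thus $f=N$ and $U$ is finished. □

**Proof of Theorem 3.2:** The unit of rank $L$ never flips. Suppose that a loop $U$ flips only when finished. Its first phase begins with the unit $V$ below it in state $0$. By part 2 of Lemma 3.6, and because $N$ is even, so does each later phase. By part 1, $V$ flips only when finished.

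By downward induction, Lemma 3.6 applies to all phases of all loops, and the processor flips only when finished. Number the phases of the processor from $0$. By Lemma 3.5, phase $j$ begins with $X^{j\bmod2}=\xi^j$.

Let $P_i$ be the number of phases begun so far by the unit of rank $i$. We have $P_L=1$ and $P_{i-1}\le1+NP_i$ for $2\le i\le L$. Hence $P_1\le\tau$ at all times.

Suppose $Z$ fires. At that moment the unit of rank $L$ is finished. By part 2 of Lemma 3.6, all units are finished and all these inequalities are equalities. The processor has thus finished $\tau$ phases, so the first bit of $\xi^j$ is $0$ for every $j<\tau$. Its $\tau-1$ flips and the firing of $Z$ are distinct steps.

Conversely, suppose these bits are all $0$. Since $P_1\le\tau$, Lemma 3.5 shows that the processor is finished at the end of the run. By part 3 of Lemma 3.6, so is every loop. Therefore $Z$ is fired.

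Finally, the slot $z$ of $Z$ has degree $K$ until $Z$ fires, and degree $K-1$ afterwards. By (1) and (R3), every other vertex always has degree at most $K-1$. □

## 4 Lower Bounds for the Directed Algorithm

### 4.1 The number of steps

**Theorem 4.1** *Fix $\epsilon>0$. For every sufficiently large $n$ there is an $n$-vertex directed graph with a branching from which every run with window $W_\epsilon$ has at least $n^{(1/2-o(1))\log_{1+\epsilon}n}$ steps. There is also one from which every run with window $\infty$ has $2^{\Omega(\sqrt n)}$ steps.*

**Proof:** Apply Theorem 3.2 to the identity map on one bit, with $\xi^0=0$, and pad the graph to $n$ vertices. Every run has at least $N^{L-1}$ steps. For the first statement take $L=\lfloor W_\epsilon/2\rfloor-2$, so that $K-3\le W_\epsilon$, and $N=\Theta(n/L^2)$. For the second take $N=2$ and $L=\Theta(\sqrt n)$. □

Lemma 3.1 gives the corresponding upper bounds, $n^{(1+o(1))\log_{1+\epsilon}n}$ and $2^{O(\sqrt n)}$.

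### 4.2 The complexity of the output

One might still hope to find the outcome of a run without performing its steps. Let $\mathcal Q$ be the class of languages decided by a deterministic Turing machine that uses both $\ell^{O(\log\ell)}$ time and polynomial space on inputs of length $\ell$. The Exponential Time Hypothesis [5] implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 4.2** *Fix $\epsilon>0$.*

1. *For every deterministic polynomial-time pivot rule, deciding whether the run with window $W_\epsilon$ lowers the degree of a given branching is $\mathcal Q$-complete under polynomial-time reductions. With window $\infty$, it is PSPACE-complete.*
2. *Under the Exponential Time Hypothesis, no $n^{o(\log n)}$-time algorithm can, given a graph and a branching, output the final degree of some run with window $W_\epsilon$ from that branching.*

**Proof:** Membership in part 1 follows by carrying out the run, using Lemma 3.1.

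For hardness, take a one-tape machine that uses polynomial space and halts on its first cell. Encode a configuration by a bounded number of bits per cell, with the first bit indicating that the machine has rejected. One step of the machine is then a local map $F$, which we define to fix halting configurations. Let $\xi^0$ be the initial configuration, and choose $L$ and $N$ so that $N^{L-1}$ is at least the running time. By Theorem 3.2, every run with window at least $2L+4$ lowers the degree if the machine accepts, and no such run does if it rejects.

For running time $\ell^{a\log_2\ell}$, with $a$ an integer, take $N=2\ell^a$ and $L=\lceil\log_2\ell\rceil+2$. Pad the graph so that $n\ge(1+\epsilon)^{2L+4}$. Then $W_\epsilon\ge2L+4$, and $n$ is polynomial in $\ell$. For PSPACE, take $N=2$ and $L$ polynomial in $\ell$.

For part 2, use a machine that solves 3-SAT by exhaustive search, in polynomial space and in time at most $2^{2\nu}$ for large $\nu$. Take $N=2^{\lceil\sqrt\nu\rceil}$ and $L=2\lceil\sqrt\nu\rceil+1$, and pad in the same way. The instance is built in time $2^{O(\sqrt\nu)}$, so $n^{o(\log n)}=2^{o(\nu)}$. The final degree of any run decides satisfiability. □

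### 4.3 Stopping early

In the instances above, the long computation gains only one unit of degree. We now make it gain almost a factor of two.

**Theorem 4.3** *Fix $\epsilon>0$ and $0<\delta<1$. For every sufficiently large $n$ there is an $n$-vertex directed graph with $\Delta^*=\Theta(\log n)$, and a branching, with the following property. Every run with window $W_\epsilon$ from this branching ends with degree $\Delta^*$, but has degree at least $(2-\delta)\Delta^*$ for its first $n^{\Omega(\log n)}$ steps.*

**Proof:** Use the construction for the identity map on one bit, with $\xi^0=0$, $N=\Theta(\sqrt n)$ and $L=\lfloor\gamma\log n\rfloor$, where $\gamma>0$ is a small constant. Put
$$b=\lceil4/\delta\rceil,\qquad\rho=\lceil2K/b\rceil,\qquad H=K-\rho.$$
In the top main chain, replace $Z$ by $Kb^H$ consecutive relays of level $K$. Call them *final relays*.

Add a set of *hubs*, indexed by the nodes of a complete $b$-ary tree of height $H$. Each hub has one outgoing arc, into the top drain. A hub of height $j$ has $K+j$ *clients*, which have arcs to it and are initially its children. For $j\ge1$, each client has a second arc to one of the $b$ hubs directly below. We spread these arcs so that at most $\rho$ enter any hub.

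A client $\alpha$ of a hub of height $0$ has its own final relay and two private vertices $\beta$ and $\eta$, where $\eta$ is a slot of load $K$. The arcs $(\beta,\eta)$ and $(\eta,\alpha)$ are initially in the branching. We also add the arc $(\alpha,\beta)$, and an arc from $\beta$ to the slot $z$ of that final relay. For small $\gamma$ the graph has at most $n$ vertices, and we pad it to $n$. Also $W_\epsilon\ge2K$, so all steps of level at least $4$ are permitted.

No arc leads from an old vertex to a new one, so steps at new vertices change no old parent. A hub of height $j$ always has degree at most $K+j$, because a client that changes hubs arrives at a smaller degree than the one it left. Steps at $\alpha$ and $\beta$ therefore have level at most $K+1$. They can enter $z$ only after its relay has fired, and from then on the proof of Lemma 3.4 uses only the lower bound on $\deg(z)$. So Section 3 still applies. All final relays eventually fire, and none fires in the first $\tau-1=n^{\Omega(\log n)}$ steps.

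Until a final relay fires, there is no step at a new vertex. A client at height $j\ge1$ would have to move from degree $K+j$ into a hub of degree $K+j-1$. A step at $\alpha$ or $\beta$ would have to enter a slot $z$ of degree $K$. So the branching keeps degree $K+H\ge(2-\delta)K$.

At the end of the run, every $\beta$ has left $\eta$, since otherwise it could move from degree $K+1$ into a slot of degree $K-1$. We claim that a hub of height $j$ then has degree at most $\rho+j$. A hub that violates this bound still has one of its own clients as a child. If $j=0$, this client can move to its vertex $\beta$. If $j\ge1$, it can move to a hub of degree at most $\rho+j-1$, by induction. This proves the claim.

The final degree is therefore at most $K=\rho+H$. The leaves of $\eta$ show that $\Delta^*\ge K$. □

## 5 Lower Bounds for the Undirected Algorithms

The two undirected algorithms of [7] improve vertices of degree at least $k-2W_\epsilon$, where $k$ is the current maximum degree. Here we prove lower bounds only for one choice of steps.

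### 5.1 Constrained forests

The forest algorithm has two kinds of step at a vertex $v$ of degree $d$. The first deletes an edge at $v$, if the forest remains feasible. The second takes a cycle through $v$ whose nonforest edges have both ends of degree at most $d-3$. It adds these edges and deletes a forest edge of the cycle at $v$. (Any further cycles are then broken, but none arise below.)

**Theorem 5.1** *Fix $\epsilon>0$. From a suitable feasible forest, and with a suitable choice of steps, the forest algorithm takes at least $n^{(1-o(1))\log_{1+\epsilon}n}$ steps. This holds already for generalized Steiner forests in complete graphs.*

**Proof:** Let $L=W_\epsilon-1$. For $1\le i\le L$, take $N$ disjoint stars of *rank* $i$. Each has $2i+2$ leaves, one of which is marked. The vertices of each star must be connected, and so must two further vertices $s$ and $t$. We can take $N=\Theta(n/L^2)$, and pad with vertices that have no requirement.

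A list of distinct stars of nonincreasing rank defines a feasible forest. It consists of all the stars, together with a path from $t$ to $s$ that visits the listed stars in order, entering each at its center and leaving at its marked leaf. Start with the list of all stars of rank $L$. The maximum degree is $2L+3$, so the window includes degree $2$.

Let the last star of the list have rank $i$ and center $v$, and let $y$ precede $v$ on the path. No star of rank $i-1$ is on the list. Add a path from $y$ to $s$ through all stars of rank $i-1$, or the edge $ys$ if $i=1$, and delete $yv$. This is a step of the second kind: $v$ has degree $2i+3$, and the ends of the new edges have degree at most $2i$. Now $s$ has degree $2$, and a step of the first kind deletes its edge to the old star.

These two steps replace the last star by $N$ stars of the next lower rank, or remove it if its rank is $1$. They are repeated at least $N^L$ times before the list is empty. □

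### 5.2 Two-edge-connected subgraphs

A step at a vertex of degree $d$ deletes an incident edge. It then restores two-edge-connectivity with a minimal, possibly empty, set of new edges whose ends have degree at most $d-4$.

**Theorem 5.2** *Fix $\epsilon>0$. From a suitable subgraph of the complete graph, and with a suitable choice of steps, the algorithm for two-edge-connected subgraphs takes at least $n^{(1/4-o(1))\log_{1+\epsilon}n}$ steps.*

**Proof:** Let $L=\lfloor W_\epsilon/4\rfloor$ and $N=\Theta(n/L^2)$. For $1\le i\le L$ and $1\le j\le N$, take a four-cycle on vertices $v_{i,j},v'_{i,j},x_{i,j},y_{i,j}$. Attach triangles so that $v_{i,j}$ has degree $8i$ and $v'_{i,j}$ has degree $8i-4$. One further cycle contains vertices $x_{i,0}$ and $y_{i,0}$ for all $i$, and any padding vertices. Add the *spine edges* $y_{i,j-1}y_{i,j}$. None of these edges will be deleted.

Row $i$ is *charged* if its additional edges are $e_{i,j}=x_{i,j-1}v_{i,j}$ for $1\le j\le N$. It is *closed* if its only additional edge is $o_i=x_{i,0}x_{i,N}$. Start with row $L$ charged and all other rows closed. The maximum degree is $8L+1$, so the window includes degree $3$.

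We show by induction on $i$ that, when the lower rows are closed, a charged row $i$ can be closed by a sequence of at least $N^i$ steps with no other net change. Put $e'_j=x_{i,j-1}x_{i,j}$ for $j<N$, and $e'_N=o_i$. For $j=1,\dots,N$ in turn, we replace $e_{i,j}$ by $e'_j$. If $i=1$, this is one step at $v_{1,j}$. If $i>1$, we proceed as follows.

1. At $v_{i,j}$, of degree $8i+1$, replace $e_{i,j}$ by $e=x_{i-1,N}v'_{i,j}$. The new edge covers the only bridge, which is the $j$th spine edge of row $i$.
2. Delete $o_{i-1}$, which is now redundant.
3. At $v'_{i,j}$, of degree $8i-3$, replace $e$ by $e'_j$ and $e_{i-1,1},\dots,e_{i-1,N}$. Deleting $e$ creates $N+1$ bridges, all of them spine edges. Each new edge covers exactly one, so the set is minimal.
4. Row $i-1$ is now charged. Close it by induction.

Finally, delete the redundant edges $e'_1,\dots,e'_{N-1}$. The vertices $x_{i,j}$ never have degree above $4$. The other ends of new edges have degree $8i-4$ in step 1 and $8i-8$ in step 3. So all steps are permitted, and the case $i=L$ proves the theorem. □

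## 6 Conclusions

The quasipolynomial running times in [7] are a property of the algorithms, and cannot be removed by a better analysis. For branchings they cannot be removed by a better pivot rule either. Under the Exponential Time Hypothesis, they persist in any implementation that produces a possible output for the given initial branching.

Three questions remain. First, the worst-case number of steps of the best pivot rule for branchings has an exponent between $(\frac12-o(1))\log_{1+\epsilon}n$ and $(1+o(1))\log_{1+\epsilon}n$, and we do not know the constant. Second, our proof uses the direction of the side arcs to keep a flip from taking shortcuts, so the undirected algorithms may yet have polynomial pivot rules. Third, all our bounds prescribe the initial solution. They leave open the complexity of finding a locally optimal branching when any one will do.
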